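# Kantorovich-type convergence criteria for the Newton-HSS method without positive definiteness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Newton-HSS method applies the Hermitian/skew-Hermitian splitting (HSS) iteration to each Newton equation of a nonlinear system. The semilocal theorem of Guo and Duff (*Numer. Linear Algebra Appl.* 2011; **18**:299–315) requires positive-definite Jacobian matrices, a residual test and a minimum number of inner steps. We remove these three requirements. We assume that HSS converges for the single matrix $F'(x_0)$, and that the two parts of the Jacobian are Lipschitz continuous, with constants of sum $L$, on a ball of explicit radius. The matrix and the shift determine a number $\Gamma\geqslant\gamma=\|F'(x_0)^{-1}\|$. With $\delta=\|F(x_0)\|$, the method converges for arbitrary positive numbers of inner steps if $\delta\Gamma^2L\leqslant 1/2$, and this constant is sharp for real systems. If the Hermitian part of $F'(x_0)$ is positive semidefinite and the shift exceeds an explicit bound, then $\delta\gamma\Gamma L\leqslant 1/11$ suffices. Over complex systems, the latter criterion is optimal up to an absolute constant for every individual matrix and shift of that kind. Saddle point and convection–diffusion problems illustrate the results.

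KEY WORDS: systems of nonlinear equations; semilocal convergence; the Newton-HSS method; semidefinite and indefinite Jacobian matrices; stability radius

## 1. INTRODUCTION

We are concerned with the nonlinear system

$$F(x)=0, \tag{1}$$

where $F:\mathscr D\subset\mathbb K^n\to\mathbb K^n$ is continuously differentiable on an open set, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. For large $n$, the Newton equation

$$F'(x_k)d=-F(x_k) \tag{2}$$

is usually solved approximately by an inner iteration. Choosing the HSS iteration of Bai, Golub and Ng [1] gives the Newton-HSS method, whose local convergence was proved by Bai and Guo [2].

A semilocal theorem deduces both the existence of a solution and convergence from information at the initial point. Guo and Duff [3, Theorem 3.2] gave such a theorem for Newton-HSS, with the criterion

$$\delta\gamma^2L\leqslant\frac{1-\eta}{2(1+\eta^2)}.$$

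Here $\delta$ and $\gamma$ bound $\|F(x_0)\|$ and $\|F'(x_0)^{-1}\|$, $L$ is a Lipschitz constant of $F'$, and $\eta$ bounds the forcing terms. Their argument also needs a positive-definite Jacobian, an HSS iteration matrix of Euclidean norm less than one, and sufficiently many inner steps.

Argyros, George and Magreñán [4] published a corrected version of that theorem. Related results cover inexact variants [5] and multi-step variants under Hölder conditions [6]. To our knowledge, these works retain positive definiteness. General theorems on inexact Newton methods [7, 8] do not need it. However, they presuppose that the inner solver passes a residual test, so they do not decide whether HSS can do so.

In this paper, the only spectral assumption is that HSS converges for $F'(x_0)$. This is equivalent to the finiteness of a number $\Gamma$ defined in (4). Under the usual Lipschitz conditions on a ball of explicit radius, we prove the following.

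* The criterion $\delta\Gamma^2L\leqslant1/2$ ensures convergence for arbitrary positive numbers of inner steps. The constant is sharp for real systems (Theorem 3.2).
* If the Hermitian part of $F'(x_0)$ is positive semidefinite and the shift satisfies (18), then $\delta\gamma\Gamma L\leqslant1/11$ suffices (Corollary 3.4).
* For every such matrix and shift, there is a complex quadratic system with $\delta\gamma\Gamma L\leqslant60$ on which an inner iteration diverges (Theorem 4.3).

Several ingredients are classical. The majorant principle is due to Kantorovich [9]. Bounding perturbations through a sum of norms of matrix powers is a small-gain argument [10], also used in the error analysis of stationary iterations [11, Chapter 17]. Section 4 draws on structured stability radii [12] and on the cut-off proof of the Gearhart–Prüss theorem by Helffer and Sjöstrand [13] and Wei [14].

Section 2 contains the linear estimates. Section 3 proves the convergence theorems and compares them with [3]. Section 4 treats optimality, and Section 5 gives examples.

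## 2. PRELIMINARIES

All norms are Euclidean or spectral. We write $\overline{\mathscr B(x,r)}$ for a closed ball, $A^*$ for the conjugate transpose and $\rho(A)$ for the spectral radius.

Let $A=H+S$ with $H$ Hermitian and $S$ skew-Hermitian, and put $\Lambda=\|H\|$. Let $\alpha>0$ be such that $\alpha I+H$ is nonsingular. Define

$$P=(\alpha I-H)(\alpha I+H)^{-1},\qquad Q=(\alpha I-S)(\alpha I+S)^{-1},\qquad U=PQ. \tag{3}$$

The matrix $Q$ is unitary, so $\|U^jP\|=\|U^{j+1}\|$. The HSS iteration matrix is

$$T=T(A)=(\alpha I+S)^{-1}U(\alpha I+S).$$

Our criteria use the number

$$\Gamma=\frac1\alpha\Big(1+2\sum_{j\geqslant1}\|U^j\|\Big)=\frac1\alpha\sum_{j\geqslant0}\big(\|U^j\|+\|U^jP\|\big). \tag{4}$$

It is finite exactly when $\rho(T)<1$. Finitely many powers suffice to bound it, because $\|U^m\|<1$ implies

$$\sum_{j\geqslant0}\|U^j\|\leqslant(1-\|U^m\|)^{-1}\sum_{j<m}\|U^j\|.$$

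Dividing an equation by $\alpha$ and replacing the shift by $1$ changes neither $U$ nor the iterates. We therefore take $\alpha=1$ in the proofs of Sections 2–4. In that case $2(I+H)^{-1}=I+P$.

**Lemma 2.1**
Suppose that $\Gamma<\infty$.

(1) The matrix $A$ is nonsingular, and

$$(I+\alpha^{-1}S)A^{-1}=2\sum_{j\geqslant0}U^j(\alpha I+H)^{-1},\qquad 2\sum_{j\geqslant0}\|U^j(\alpha I+H)^{-1}\|\leqslant\Gamma .$$

In particular, $\|A^{-1}\|\leqslant\Gamma$ and $\|(\alpha I+H)^{-1}\|\leqslant\Gamma$.

(2) We have $\|P\|\leqslant\|T\|$. If the smallest eigenvalue $\mu$ of $H$ is positive, then

$$\Gamma\leqslant\frac{1+\|P\|}{\alpha(1-\|P\|)}=\max\Big\{\frac1\mu,\frac{\Lambda}{\alpha^2}\Big\}.$$

(3) Let $H$ be positive semidefinite, let $K$ be skew-Hermitian, and suppose that $G=(H+K)^{-1}$ exists. Then

$$\max\{\|HG\|,\|GH\|\}\leqslant\sqrt{\Lambda\|G\|},\qquad \|H-HGH\|\leqslant\Lambda .$$

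*Proof*
Multiplying out gives

$$(I-U)(I+S)=2(I+H)^{-1}(H+S). \tag{5}$$

Part (1) follows from the Neumann series, (4) and $\|(I+S)v\|\geqslant\|v\|$.

Since $TQ^{-1}=(I+S)^{-1}P(I+S)$ and $P$ is Hermitian, we have $\|T\|\geqslant\rho(P)=\|P\|$. The rest of (2) follows from $\|U^j\|\leqslant\|P\|^j$.

For (3), note that $G^*HG=GHG^*=\frac12(G+G^*)$. Thus $\|H^{1/2}G\|^2$ and $\|GH^{1/2}\|^2$ are at most $\|G\|$. Moreover, $Z=H^{1/2}GH^{1/2}$ satisfies $(I-Z)^*(I-Z)=I-Z^*Z$. Hence $\|I-Z\|\leqslant1$, which gives the last bound. □

**Lemma 2.2**
Let $\alpha=1$ and $\Gamma<\infty$. Suppose that

$$\begin{aligned}(I+S)v_j&=(I-S)w_j+q_j, &&0\leqslant j\leqslant J,\\ (I+H)w_j&=(I-H)v_{j-1}+p_j, &&1\leqslant j\leqslant J.\end{aligned} \tag{6}$$

Then

$$\sum_{j=0}^J(\|w_j\|+\|v_j\|)\leqslant2\sum_{j\geqslant0}\|U^jw_0\|+\Gamma\Big(\sum_{j=1}^J\|p_j\|+\sum_{j=0}^J\|q_j\|\Big).$$

*Proof*
By linearity, we may treat the data one at a time.

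The vector $w_0$ produces $w_j=U^jw_0$ and $v_j=Qw_j$. This accounts for the first term.

The vector $p_i$ produces $w_{i+m}=\frac12U^m(I+P)p_i$ and $v_{i+m}=Qw_{i+m}$ for $m\geqslant0$. By (4), their norms have sum at most $\Gamma\|p_i\|$.

The vector $q_i$ produces $v_i=(I+S)^{-1}q_i$, followed by $w_{i+m}=U^{m-1}Pv_i$ and $v_{i+m}=Qw_{i+m}$ for $m\geqslant1$. Their norms have sum at most $\Gamma\|q_i\|$. □

## 3. SEMILOCAL CONVERGENCE OF THE NEWTON-HSS METHOD

For $x\in\mathscr D$, let $H(x)$ and $S(x)$ be the Hermitian and skew-Hermitian parts of $F'(x)$.

**Algorithm NHSS** (*the Newton-HSS method* [2])

1. Choose $x_0$ and $\alpha>0$.
2. For $k=0,1,\ldots$ do:

   2.1. Put $d_{k,0}=0$.

   2.2. For $\ell=0,\ldots,\ell_k-1$, solve
   $$\begin{aligned}(\alpha I+H(x_k))d_{k,\ell+1/2}&=(\alpha I-S(x_k))d_{k,\ell}-F(x_k),\\(\alpha I+S(x_k))d_{k,\ell+1}&=(\alpha I-H(x_k))d_{k,\ell+1/2}-F(x_k).\end{aligned}\tag{7}$$

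   2.3. Put $x_{k+1}=x_k+d_{k,\ell_k}$.

The integers $\ell_k\geqslant1$ are arbitrary. They may be prescribed, or determined during the computation by a test such as

$$\|F(x_k)+F'(x_k)d_{k,\ell_k}\|\leqslant\eta_k\|F(x_k)\|. \tag{8}$$

From now on $A=F'(x_0)$, $H=H(x_0)$ and $S=S(x_0)$. We exclude the trivial case $F(x_0)=0$.

**Assumption 3.1**

(A1) (THE LINEAR CONDITION) The matrix $\alpha I+H$ is nonsingular and $\rho(T(A))<1$.

(A2) (THE LIPSCHITZ CONDITION) For all $x,y\in\overline{\mathscr B(x_0,r)}\subset\mathscr D$,

$$\|H(x)-H(y)\|\leqslant L_h\|x-y\|,\qquad\|S(x)-S(y)\|\leqslant L_s\|x-y\|,$$

where $L=L_h+L_s>0$.

Put $\delta=\|F(x_0)\|$, $\gamma=\|A^{-1}\|$ and

$$\omega_1=2\sum_{j\geqslant0}\|U^j(\alpha I+H)^{-1}F(x_0)\|,\qquad \omega_2=\sup_{j\geqslant0}\|U^j(I+\alpha^{-1}S)A^{-1}F(x_0)\|.$$

Lemma 2.1(1) gives

$$\|A^{-1}F(x_0)\|\leqslant\omega_2\leqslant\omega_1\leqslant\Gamma\delta. \tag{9}$$

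The quantities $\omega_1$, $\omega_2$ and $\Gamma L$ are unchanged by the normalization $\alpha=1$.

We call one application of (7) a *sweep*, and number the sweeps of the whole computation consecutively by $j=0,1,\ldots$. Let $k(j)$ be the outer step containing sweep $j$. If that sweep starts from $d_{k,\ell}$, put

$$y_j=x_k+d_{k,\ell},\qquad z_j=x_k+d_{k,\ell+1/2},\qquad y_{j+1}=x_k+d_{k,\ell+1}.$$

Its two half-steps are $w_j=y_j-z_j$ and $v_j=z_j-y_{j+1}$. Also put

$$F_k(y)=F(x_k)+F'(x_k)(y-x_k),\qquad \widetilde H_k=H(x_k)-H,\qquad \widetilde S_k=S(x_k)-S.$$

For $\alpha=1$ and $k=k(j)$, rearranging (7) gives

$$\begin{aligned}(I+H(x_k))w_j&=F_k(y_j),\\ (I-S(x_k))w_j&=F_k(z_j)=(I+S(x_k))v_j,\\ (I-H(x_k))v_j&=F_k(y_{j+1}).\end{aligned}\tag{10}$$

Consequently the half-steps satisfy (6), with

$$\begin{aligned}q_j&=-\widetilde S_{k(j)}(w_j+v_j),\\ p_j&=-\widetilde H_{k(j)}w_j-\widetilde H_{k(j-1)}v_{j-1}+\big[F_{k(j)}(y_j)-F_{k(j-1)}(y_j)\big].\end{aligned}\tag{11}$$

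**Lemma 3.1**
Let Assumption 3.1 hold, and let $x_k,y\in\overline{\mathscr B(x_0,r)}$.

(1) $\|F(y)-F_k(y)\|\leqslant\frac L2\|y-x_k\|^2$.

(2) If $\Gamma L\|x_k-x_0\|<1$, then outer step $k$ is well defined, and its inner residual tends to zero as $\ell_k\to\infty$.

*Proof*
Part (1) is Taylor's estimate, since $F'$ has Lipschitz constant $L$.

In (2), we have $\|(I+H)^{-1}\|\|\widetilde H_k\|<1$, so $I+H(x_k)$ is nonsingular. Apply Lemma 2.2 to the sweeps of step $k$ alone, for which the bracket in (11) vanishes. It shows that

$$(1-\Gamma L\|x_k-x_0\|)\sum_{k(j)=k}(\|w_j\|+\|v_j\|)$$

is bounded independently of $\ell_k$. Thus $w_j\to0$, and the first equation of (10) completes the proof. □

**Theorem 3.2**
Let Assumption 3.1 hold, with

$$\Gamma L\omega_1\leqslant\frac12,\qquad r\geqslant t_*:=\frac{1-\sqrt{1-2\Gamma L\omega_1}}{\Gamma L}. \tag{12}$$

The first inequality holds, in particular, if $\delta\Gamma^2L\leqslant1/2$. Then, for all choices of $\ell_k\geqslant1$, Algorithm NHSS is well defined and converges to a zero $x_*\in\overline{\mathscr B(x_0,t_*)}$ of $F$. For any $\eta_k>0$, the test (8) is passed after finitely many sweeps.

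Over real systems, $1/2$ cannot be replaced by a larger constant.

*Proof*
Let

$$t_k=\sum_{k(j)<k}(\|w_j\|+\|v_j\|),\qquad t_0=0.$$

Then $\|x_{i+1}-x_i\|\leqslant t_{i+1}-t_i$ and $\|x_i-x_0\|\leqslant t_i$.

First, we show by induction that $t_k<t_*$. Suppose that $x_0,\ldots,x_k$ are defined and $t_k<t_*$. Since $\Gamma Lt_*\leqslant1$, Lemma 3.1(2) shows that step $k$ is defined and that (8) is attainable.

Let $J$ be the last sweep of step $k$. The bracket in (11) vanishes unless sweep $j$ starts a new outer step $i+1$. In that case it equals $F(x_{i+1})-F_i(x_{i+1})$. Therefore

$$\begin{aligned}\sum_{j=1}^J\|p_j\|+\sum_{j=0}^J\|q_j\|&\leqslant\sum_{i=0}^kLt_i(t_{i+1}-t_i)+\sum_{i=0}^{k-1}\frac L2(t_{i+1}-t_i)^2\\&=\frac L2t_k^2+Lt_k(t_{k+1}-t_k).\end{aligned}$$

Since $w_0=(I+H)^{-1}F(x_0)$, Lemma 2.2 yields

$$t_{k+1}\leqslant\omega_1+\Gamma L\big(t_kt_{k+1}-\tfrac12t_k^2\big).$$

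Subtracting this from $t_*=\omega_1+\frac12\Gamma Lt_*^2$, we obtain

$$(1-\Gamma Lt_k)(t_*-t_{k+1})\geqslant\tfrac12\Gamma L(t_*-t_k)^2>0.$$

Hence $t_{k+1}<t_*$, and the induction is complete.

Second, the bound $\sum_j(\|w_j\|+\|v_j\|)\leqslant t_*$ implies that $x_k$ converges to some $x_*\in\overline{\mathscr B(x_0,t_*)}$ and that $w_j\to0$. At the first sweep of step $k$, (10) reads $F(x_k)=(I+H(x_k))w_j$. Thus $F(x_*)=0$.

Finally, take the real function $F(x)=x-\delta-\frac L2x^2$, with $x_0=0$ and $\alpha=1$. Here $\Gamma=1$ and $\omega_1=\delta$, and there is no real zero if $\delta L>1/2$. □

The number $\omega_1$ is the length of the path followed by the linear HSS iteration. An oscillating path can be long while staying in a small ball. The next theorem uses its amplitude $\omega_2$ instead.

**Theorem 3.3**
Let Assumption 3.1 hold, with

$$\Gamma L\omega_2\leqslant\frac1{10},\qquad r\geqslant3.06\,\omega_2. \tag{13}$$

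Then $F$ has exactly one zero $x_*$ in $\overline{\mathscr B(x_0,3.06\,\omega_2)}$. For all choices of $\ell_k\geqslant1$, Algorithm NHSS is well defined and

$$\|x_k-x_*\|\leqslant2\omega_2\varrho^k,\qquad\varrho=1-\frac1{32\alpha\Gamma}. \tag{14}$$

For any $\eta_k>0$, the test (8) is passed after finitely many sweeps.

*Proof*
Write $\omega=\omega_2$. First, we locate the zero. The map $x\mapsto x-A^{-1}F(x)$ has Lipschitz constant at most $0.306$ on $\overline{\mathscr B(x_0,3.06\omega)}$. It maps $\overline{\mathscr B(x_0,1.06\omega)}$ into itself, because

$$\omega+\tfrac12\Gamma L(1.06\omega)^2\leqslant1.06\omega .$$

This proves existence and uniqueness, and gives $\|x_*-x_0\|\leqslant1.06\omega$.

Moreover, $x_0-x_*=A^{-1}(F(x_0)+e)$ with $\|e\|\leqslant\frac L2(1.06\omega)^2$. By Lemma 2.1(1), the vector $u_0=(I+S)(x_0-x_*)$ therefore satisfies $\|U^ju_0\|\leqslant1.06\omega$ for all $j$.

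Second, put $c_m=\|U^m\|+\|U^{m-1}\|$ for $m\geqslant1$. We claim that

$$\|U^ju_0\|\leqslant\tfrac{16}{15}(1.06\omega)\varrho^j,\qquad\sum_{m\geqslant1}c_m\varrho^{-m}\leqslant\tfrac{16}{15}\Gamma. \tag{15}$$

By (4), some integer $m$ with $1\leqslant m\leqslant\Gamma$ satisfies $\|U^m\|\leqslant1/2$. Then $\|U^ju_0\|\leqslant2^{-\lfloor j/m\rfloor}(1.06\omega)$ and $\varrho^m\geqslant31/32$. These give the first bound.

For the second bound, let $\Sigma=\sum_{j\geqslant0}\|U^j\|=(\Gamma+1)/2\leqslant\Gamma$. Expanding $\Sigma^{i+1}$ and using submultiplicativity gives

$$\sum_{j\geqslant0}\binom{j+i}{i}\|U^j\|\leqslant\Sigma^{i+1}.$$

Multiply by $(1-\varrho)^i$ and sum over $i\geqslant0$. The result is $\sum_j\varrho^{-j-1}\|U^j\|\leqslant\frac{32}{31}\Sigma$. Hence

$$\sum_{m\geqslant1}c_m\varrho^{-m}\leqslant\tfrac{64}{31}\Sigma-1\leqslant\tfrac{33}{31}\Gamma,$$

and (15) follows.

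Third, we derive the error recursion. Put $\bar y_j=y_j-x_*$, $\bar z_j=z_j-x_*$ and $u_j=(I+S)\bar y_j$. Equations (7) become

$$(I+H)\bar z_j=Qu_j-\bar p_j,\qquad u_{j+1}=Uu_j-P\bar p_j-\bar q_j,$$

where, with $k=k(j)$,

$$\bar p_j=F_k(x_*)+\widetilde H_k\bar z_j+\widetilde S_k\bar y_j,\qquad \bar q_j=F_k(x_*)+\widetilde H_k\bar z_j+\widetilde S_k\bar y_{j+1}.$$

Let $\pi_j=\max\{\|\bar p_j\|,\|\bar q_j\|\}$. Solving the recursion gives

$$\|\bar y_j\|\leqslant\|u_j\|\leqslant\|U^ju_0\|+\sum_{m=1}^jc_m\pi_{j-m}. \tag{16}$$

Since $2\bar z_j=Qu_j+Uu_j-(I+P)\bar p_j$, it also gives

$$2\|\bar z_j\|\leqslant\|U^ju_0\|+\|U^{j+1}u_0\|+\sum_{m=1}^jc_m\pi_{j-m}+\sum_{m=0}^jc_{m+1}\pi_{j-m}. \tag{17}$$

Finally, we prove (14) by induction. It holds for $k=0$. Suppose that it holds up to $k$. For $i\leqslant k$ we then have $\|x_i-x_0\|\leqslant3.06\omega$, and so

$$\Gamma(\|\widetilde H_i\|+\|\widetilde S_i\|)\leqslant0.306,\qquad\Gamma\|F_i(x_*)\|\leqslant0.2\,\omega\varrho^i.$$

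By Lemma 3.1(2), step $k$ is defined and (8) is attainable.

Let $J$ be the last sweep of step $k$, so that $k(J+1)=k+1$. Let $b$ be the largest of the numbers $\varrho^{-k(j)}\|\bar y_j\|$ for $j\leqslant J+1$ and $\varrho^{-k(j)}\|\bar z_j\|$ for $j\leqslant J$. Then

$$\Gamma\pi_j\leqslant(0.2\omega+0.306b)\varrho^{k(j)},\qquad j\leqslant J.$$

Since $k(j)\leqslant j$ and $k(j-m)\geqslant k(j)-m$, inequalities (15)–(17) imply

$$b\leqslant\tfrac{16}{15}(1.06\omega+0.2\omega+0.306b).$$

Thus $b\leqslant2\omega$, which proves (14) for $k+1$. □

**Corollary 3.4**
Let Assumption 3.1 hold with $r\geqslant4\gamma\delta$. Suppose that $H=H(x_0)$ is positive semidefinite and that

$$\alpha\geqslant3\big(\gamma^{-1}+\sqrt{\Lambda/\gamma}\,\big). \tag{18}$$

If $\delta\gamma\Gamma L\leqslant1/11$, then the conclusions of Theorem 3.3 hold.

*Proof*
Here $\|U\|\leqslant1$. By Lemma 2.1(3),

$$\|SA^{-1}\|=\|I-HA^{-1}\|\leqslant1+\sqrt{\Lambda\gamma}\leqslant\alpha\gamma/3.$$

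Since $\|(I+\alpha^{-1}S)v\|^2=\|v\|^2+\alpha^{-2}\|Sv\|^2$, we get $\omega_2\leqslant\sqrt{10/9}\,\gamma\delta$. This implies (13). □

*Note:* The hypotheses of [3, Theorem 3.2] are placed on a ball of radius $\min(r_1,r_2)$, while the iterates are located in the ball of radius $r_2$. The argument there therefore needs $r_2\leqslant r_1$. Let $\beta\geqslant\max\{\|H\|,\|S\|\}$ and $\theta=\|T\|<1$. The formulas for these radii in [3] give

$$r_2\geqslant2\gamma\delta,\qquad r_1<\frac{\alpha(1-\theta)}{2\gamma L(\alpha+\beta)}.$$

Thus $r_2\leqslant r_1$ forces

$$\delta\gamma^2L<\frac{\alpha(1-\theta)}{4(\alpha+\beta)}. \tag{19}$$

Lemma 2.1(2) gives $\alpha(1-\theta)\leqslant2/\Gamma$, so (19) implies $\delta\gamma\Gamma L<1/(\gamma\|A\|)$. In the range (18), Corollary 3.4 replaces this reciprocal condition number by $1/11$. For a general shift, (19) implies $\Gamma L\omega_2<1/(2\alpha\gamma)$. It therefore implies the first inequality in (13) whenever $\alpha\gamma\geqslant5$.

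If $F'$ is known to be positive definite on the whole ball and a suitable residual test is enforced, general inexact Newton theory [7, 8] also applies. Its criteria do not involve $\Gamma$, and under those extra hypotheses they can be less restrictive than ours.

## 4. OPTIMALITY OF THE CONVERGENCE CRITERION

We now show that Corollary 3.4 has the correct order for each matrix separately. In the two lemmas below, $\alpha=1$, $H$ is positive semidefinite and $\Gamma<\infty$. Vectors are complex.

For $|\lambda|\leqslant1$, define

$$G(\lambda)=\big[(I+H)-\lambda Q(I-H)\big]^{-1}(I+\lambda Q),\qquad\frac1\nu=\max_{|\lambda|=1}\|G(\lambda)\|.$$

The matrix in brackets equals $(I-\lambda QP)(I+H)$, so $G$ is continuous on the closed unit disc.

For all but finitely many $\lambda$ on the circle, $K=(I-\lambda Q)(I+\lambda Q)^{-1}$ exists and is skew-Hermitian, and then $G(\lambda)=(H+K)^{-1}$. In particular, $G(1)=A^{-1}$, so $\nu\leqslant1/\gamma$. By continuity, the bounds of Lemma 2.1(3) hold on the whole circle.

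Put $\varepsilon=\nu+\sqrt{\Lambda\nu}$. Choose $\lambda_0$ on the circle and $g$ such that $\|g\|=\nu$ and $z=G(\lambda_0)g$ is a unit vector. With $f=g-Hz$, we have

$$z-f=\lambda_0Q(z+f),\qquad\|f\|\leqslant\varepsilon. \tag{20}$$

**Lemma 4.1**

$$\Gamma\leqslant8\big[1+(\nu^{-1/2}+\Lambda^{1/2})^2\big]\leqslant8(1+\varepsilon)^2/\nu .$$

*Proof*
Apply (5) with $K$ in place of $S$, and use $KG=I-HG$. This gives

$$2(I-\lambda U)^{-1}=I+G+GH-HG+(H-HGH),\qquad G=G(\lambda).$$

By continuity, the identity holds on the whole circle. Hence $R=\max_{|\lambda|=1}\|(I-\lambda U)^{-1}\|$ satisfies

$$2R\leqslant1+(\nu^{-1/2}+\Lambda^{1/2})^2\leqslant(1+\varepsilon)^2/\nu.$$

It remains to prove $\Gamma\leqslant16R$. We use a discrete form of the cut-off argument in [13, 14]. For a unit vector $x$ and an integer $J\geqslant1$,

$$(I-\lambda U)\sum_{j\geqslant0}\min\{j+1,J\}\lambda^jU^jx=\sum_{j<J}\lambda^jU^jx .$$

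The numbers $\|U^jx\|$ are nonincreasing, because $\|U\|\leqslant1$. Apply Parseval's identity and keep only the terms $J-1\leqslant j\leqslant2J-2$ of the first series. This gives

$$J^3\|U^{2J-2}x\|^2\leqslant R^2J.$$

For $J=\lceil2R\rceil$, the integer $m=2J-2$ satisfies $m<4R$ and $\|U^m\|\leqslant1/2$. Thus $\sum_j\|U^j\|\leqslant2m\leqslant8R$, and $\Gamma\leqslant16R$. □

**Lemma 4.2**
If $\varepsilon\leqslant1/3$, there is a nonsingular Hermitian matrix $E$ with $\|E\|<1.4\nu$ and $\rho(T(A+E))>1$.

*Proof*
For real $s$ with $|s|\leqslant2\nu$, put

$$\lambda_s=\lambda_0\frac{1-\mathrm is}{1+\mathrm is},\qquad g_s=g+\mathrm isz .$$

The equation in (20) remains true when $z$, $f$ and $\lambda_0$ are replaced by $z+\mathrm isf$, $f+\mathrm isz$ and $\lambda_s$. This says that $z+\mathrm isf=G(\lambda_s)(g_s+\mathrm isHf)$. Consequently,

$$\|G(\lambda_s)g_s-z\|=|s|\,\|(I-G(\lambda_s)H)f\|\leqslant2\nu\cdot\frac\varepsilon\nu\cdot\varepsilon\leqslant\frac29 .$$

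By uniform continuity, we can choose $\tau\in(0,1)$ so that $z_s=G(\tau\lambda_s)g_s$ satisfies $\|z_s-z\|\leqslant1/4$ for all these $s$.

The number $\operatorname{Im}(z_s^*g_s)$ differs from $\operatorname{Im}(z^*g_s)=\operatorname{Im}(z^*g)+s$ by at most $\|g_s\|/4\leqslant3\nu/4$. It therefore has opposite signs at $s=\pm2\nu$. Fix an $s$ at which it vanishes. Then

$$\|g_s\|^2\leqslant\nu^2+(\operatorname{Im}z^*g_s)^2\leqslant\nu^2+\tfrac1{16}\|g_s\|^2,\qquad\|z_s\|\geqslant\tfrac34 .$$

Since $z_s^*g_s$ is real, a multiple of a Householder reflection, or of $I$, gives a Hermitian $E$ with

$$Ez_s=-g_s,\qquad\|E\|=\frac{\|g_s\|}{\|z_s\|}\leqslant\frac{16\nu}{3\sqrt{15}}<1.4\nu .$$

In particular $\|E\|<1$, so $I+H+E$ is nonsingular. The definition of $z_s$ now reads

$$(I+H+E)z_s=\tau\lambda_sQ(I-H-E)z_s.$$

Hence $T(A+E)$ has the eigenvalue $1/(\tau\lambda_s)$, of modulus greater than one. Adding a small real multiple of $I$ makes $E$ nonsingular and preserves the strict inequalities. □

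**Theorem 4.3**
Let $A\in\mathbb C^{n\times n}$ have a positive-semidefinite Hermitian part, and let $\alpha$ satisfy (A1) and (18). Let $\delta>0$. For every sufficiently large $\ell_0$, there is a quadratic polynomial map $F:\mathbb C^n\to\mathbb C^n$ with the following properties at $x_0=0$.

(1) $F'(x_0)=A$ and $\|F(x_0)\|=\delta$.

(2) Condition (A2) holds on all of $\mathbb C^n$, with $\delta\gamma\Gamma L\leqslant60$.

(3) The inner residuals at $x_1$ never vanish, and their norms tend to infinity.

In particular, (8) cannot be passed if $\eta_1$ is small enough, and $x_2$ leaves any given ball if $\ell_1$ is large enough.

*Proof*
Since $\nu\leqslant1/\gamma$, condition (18) gives $\varepsilon\leqslant1/3$. Take $E$ from Lemma 4.2. By Lemma 4.1, $\Gamma\|E\|<20$.

For vectors $b$ and $\xi\neq0$, put $\varphi(x)=\xi^*x/\|\xi\|^2$ and

$$F(x)=b+Ax+E\big(\varphi(x)x-\tfrac12\varphi(x)^2\xi\big). \tag{21}$$

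Then

$$(F'(x)-A)v=E\big[\varphi(x)v+\varphi(v)(x-\varphi(x)\xi)\big].$$

This expression is linear in $x$. Splitting $x$ into its components parallel and orthogonal to $\xi$ bounds its norm by $\sqrt2\|E\|\|x\|\|v\|/\|\xi\|$. Thus (A2) holds with

$$L=2\sqrt2\,\|E\|/\|\xi\|. \tag{22}$$

Also, $F'(\xi)=A+E$ and $F(\xi)=b+A\xi+\frac12E\xi$.

Now let $W=(I-T(A)^{\ell_0})A^{-1}$ and $\xi=-Wb$, so that $x_1=\xi$. Then

$$F(x_1)=\big(I-AW-\tfrac12EW\big)b.$$

As $\ell_0\to\infty$, $W$ tends to $A^{-1}$ and the matrix in parentheses tends to $-\frac12EA^{-1}$. For large $\ell_0$, that matrix is therefore nonsingular and $\|W\|>0.95\gamma$.

By (10), each sweep at $x_1$ multiplies the residual by a matrix that is similar to $T(A+E)$ and independent of $b$. Let $c$ be a left eigenvector of this matrix for an eigenvalue of modulus greater than one.

The condition $\|Wb\|>0.95\gamma\delta$ defines a nonempty open subset of the sphere $\|b\|=\delta$. We can therefore choose $b$ in this subset with $c^*F(x_1)\neq0$. This proves (3), which in turn forces $\|d_{1,\ell}\|\to\infty$. Finally, (22) gives

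$$\delta\gamma\Gamma L\leqslant40\sqrt2/0.95<60. \qquad\square$$

*Note:* The instability also appears when the number of sweeps is fixed. In (21), choose $\xi$ with $\|\xi\|=\gamma\|A\xi\|$, and put $b=-A\xi-\frac12E\xi$. Then $F(\xi)=0$ and $\gamma\delta\leqslant1.7\|\xi\|$, so $\delta\gamma\Gamma L<100$. The Newton-HSS map with $\ell$ sweeps has derivative $T(A+E)^\ell$ at $\xi$. This zero is therefore linearly unstable for every $\ell\geqslant1$.

## 5. EXAMPLES

The examples in this section are treated analytically.

We begin with $\alpha=1$ and

$$A=\begin{pmatrix}1&1\\-1&m\end{pmatrix},\qquad-1<m\leqslant1 .$$

Here $U^2=0$ and $\Gamma=1+2(1-m)/(1+m)$. As $m$ decreases to zero, $\Gamma$ tends to $3$, although the smallest eigenvalue of $H$ tends to zero. For $m=-1/3$, the matrix $H$ is indefinite and $\Gamma=5$.

More generally, consider a real saddle point Jacobian

$$F'(x_0)=\begin{pmatrix}M&B^{\top}\\-B&0\end{pmatrix}.$$

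Benzi and Golub [15] proved that HSS converges for every $\alpha>0$ if the symmetric part of $M$ is positive definite and $B$ has full row rank. Thus (A1) holds for every shift. Lemma 2.1(2) gives $\|T\|\geqslant1$ here, so the condition $\theta<1$ used in [3] always fails.

We next take the test problem of [3],

$$-(u_{xx}+u_{yy})+q(u_x+u_y)=-\mathrm e^u$$

on the unit square, with zero boundary values. Central differences with $h=1/(N+1)$ give

$$H=\Delta+h^2\operatorname{diag}(\mathrm e^{x_0}),\qquad S=\frac{qh}2(D_1+D_2),\qquad\Delta=\Delta_1+\Delta_2 .$$

Here $\Delta_i$ and $D_i$ act as $\operatorname{tridiag}(-1,2,-1)$ and $\operatorname{tridiag}(-1,0,1)$ in the $i$th coordinate direction.

**Proposition 5.1**
Let $1\leqslant q\leqslant2/h$, let $x_0$ be real with no component larger than $1$, and let $\alpha=qh/2$ as in [3]. There is an absolute constant $C$ such that

$$\frac1{29qh^2}\leqslant\gamma\leqslant\Gamma\leqslant\frac C{qh^2}.$$

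*Proof*
The matrix $H$ is positive definite, so $\Gamma<\infty$. Put $\widehat H=H/\alpha$ and $\widehat S=D_1+D_2$. Since $h\leqslant1/2$ and $\alpha\leqslant1$,

$$\|\Delta\|\leqslant8,\qquad\|\widehat H\|\leqslant\frac{18}{qh},\qquad y^*\Delta y\leqslant y^*\widehat Hy,\qquad\|\widehat Sy\|^2\leqslant8y^*\Delta y .$$

Let $\psi$ be a unit eigenvector for the smallest eigenvalue of $\Delta$, which is at most $2\pi^2h^2$. Then

$$\|A\psi\|\leqslant(2\pi^2+\mathrm e+2\pi q)h^2\leqslant29qh^2.$$

This proves the lower bound.

For the upper bound, let $\nu,\lambda_0,z,g,f$ be the objects of Section 4 for $\widehat H+\widehat S$. By (20), $\operatorname{Re}z^*f=0$, so $z^*\widehat Hz\leqslant\nu$. With $y=(I+\widehat S)^{-1}(z+f)$, we have

$$z+f=(I+\widehat S)y,\qquad z-f=\lambda_0(I-\widehat S)y. \tag{23}$$

Let $X$ be multiplication by the first grid coordinate minus $1/2$. Then $\|X\|\leqslant1/2$ and $\widehat SX-X\widehat S=h(2I-\Delta_1)$. Evaluate the quadratic form of $X$ on both equations in (23) and subtract. The result is

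$$\operatorname{Re}z^*Xf=-\frac h2\,y^*(2I-\Delta_1)y .$$

Extend $z$ by zero to the boundary. Then $\operatorname{Re}z^*X\Delta z$ is the sum over grid edges of the squared moduli of the differences of $z$, each weighted by the value of $X$ at the midpoint of the edge. Hence $|\operatorname{Re}z^*X\widehat Hz|\leqslant\frac12z^*\widehat Hz\leqslant\nu/2$. Since $f=g-\widehat Hz$, it follows that $|\operatorname{Re}z^*Xf|\leqslant\nu$.

Also, $\|y\|^2=\|z+f\|^2-\|\widehat Sy\|^2\geqslant1-8y^*\Delta y$. Combining these estimates gives

$$\nu\geqslant h(1-9y^*\Delta y). \tag{24}$$

By (23), $y=c_1z+c_2f$ with $|c_1|^2+|c_2|^2=1$. Thus

$$y^*\Delta y\leqslant z^*\Delta z+8\|f\|^2\leqslant\nu(1+16\nu+16\|\widehat H\|).$$

If $\nu\leqslant h$, substitution in (24) gives $h\leqslant(42+2592/q)\nu$. This inequality is trivially true if $\nu>h$.

Therefore $1/\nu$ and $\|\widehat H\|$ are both bounded by an absolute multiple of $1/h$. By Lemma 4.1, so is $\alpha\Gamma$. □

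For this problem, the first condition in (12) therefore follows from $\delta\gamma^2L\leqslant c$. The constant $c>0$ is independent of $h$, $q$ and the numbers of inner steps; we have not optimized it.

By comparison, the smallest eigenvalue of $H$ satisfies $\mu\leqslant23h^2$, while $\beta\geqslant4$ and $\alpha(1-\theta)\leqslant2\mu$. Condition (19) thus requires $\delta\gamma^2L<3h^2$. The new criterion gains a factor of order $h^{-2}$.

## 6. CONCLUSIONS

Convergence of HSS for the initial Jacobian, together with the Lipschitz conditions, is enough for a Kantorovich-type theorem on the Newton-HSS method. With $\Gamma$ in place of $\gamma$, the classical constant $1/2$ holds for arbitrary positive numbers of inner steps.

For a positive-semidefinite Hermitian part and a shift satisfying (18), the largest admissible value of $\delta L$ over complex systems lies between $1/(11\gamma\Gamma)$ and $60/(\gamma\Gamma)$ for each individual matrix. For smaller shifts and for indefinite Hermitian parts, Theorems 3.2 and 3.3 still apply, but we have not proved a matching bound for each matrix.
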